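**Letter**

Claude

*Autonomous unpublished manuscript*

# Primal Path Length of a Primal-Dual Dynamical System for Smooth Strongly Convex Optimization With Linear Constraints

Dear editor,

When a primal-dual dynamical system (PDDS) solves a constrained optimization problem (COP) online, its primal state is often a physical command, such as a power output or a transmission rate. The distance travelled by this state then matters as well as its rate of convergence.

Rates have been studied closely. In [1], global exponential stability is obtained for constraint matrices of full row rank, and [2] gives a semi-global result for convex inequalities. In [3], Guo, Shi, and Cao treat a projected dual gradient system with exact primal minimization. They prove exponential convergence while allowing linearly dependent constraints. The rate can nevertheless tend to zero as the constraints approach dependence. This raises a question that appears to be unstudied: does the primal trajectory of that system only become slower, or can it also become arbitrarily long?

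Existing length estimates do not decide this. In [4], [5], the length of steepest descent curves of quasiconvex functions is bounded in terms of dimension and diameter. Even when this applies to the dual trajectory, the resulting primal bound involves the size of the multipliers, which is uncontrolled. In [6], sharp bounds are found for gradient flows of quadratics, which settles the case of a quadratic cost with equality constraints only. On the negative side, Torralba's example and its smooth version [7] give Tikhonov paths of infinite length, but their data are not polyhedral. Parametric quadratic programs can have exponentially many pieces [8], [9], but many pieces need not make a long path.

In this letter, we answer the question for smooth strongly convex costs, feasible linear constraints, and the step sizes of [3]. Length is measured relative to the radius given by the initial dual gap.

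1) The primal length is bounded in terms of the number $m$ of constraints and the condition number $\kappa$ of the cost alone. No rank or Slater condition is needed.
2) With inequalities, the worst case is exponential in $m$, even for the cost $\|x\|^2/2$ and zero initial multipliers. For this cost and start, we determine the joint growth in $m\ge12$ and the dimension $n\ge7$, up to constants in the exponent.
3) With equalities of rank $r$ only, the worst case has the exact order $\sqrt{r\ln(2\kappa)}$.

## Problem statement:

We study the COP

$$f_{opt}=\min_{x\in\mathbb R^n}f(x),\qquad\text{s.t. }A_1x=b_1,\ A_2x\le b_2\tag{1}$$

with $m_1$ equalities and $m_2$ inequalities. Put $m=m_1+m_2$, $H=[A_1^T,A_2^T]^T$, $h=[b_1^T,b_2^T]^T$, $r=\operatorname{rank}H$, and $\mathbb D=\mathbb R^{m_1}\times\mathbb R_+^{m_2}$. Norms are Euclidean. The letters $C$ and $c$ denote positive absolute constants.

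**Assumption 1:** Problem (1) is feasible and $H\ne0$. The function $f$ is $\mu_f$-strongly convex, and $\nabla f$ is $l_f$-Lipschitz. We write $\kappa=l_f/\mu_f$.

Let $x^*$ solve (1). Let $x(\lambda)$ and $d(\lambda)$ be the minimizer and the minimum of $f(x)+\lambda^T(Hx-h)$. Then $\nabla f(x(\lambda))=-H^T\lambda$ and $\nabla d(\lambda)=Hx(\lambda)-h$. Let $l_d$ be a Lipschitz constant of $\nabla d$. Throughout, $0<\upsilon\le1/l_d$. The PDDS of [3] is

$$x(t)=x(\lambda(t)),\qquad\dot\lambda=-\lambda+\mathcal P_{\mathbb D}\big(\lambda+\upsilon\nabla d(\lambda)\big),\qquad\lambda(0)\in\mathbb D\tag{2}$$

where $\mathcal P_{\mathbb D}$ is the projection onto $\mathbb D$. Its solutions exist for all $t\ge0$ and stay in $\mathbb D$. Its Euler scheme with unit step is Uzawa's method,

$$\lambda(j+1)=\mathcal P_{\mathbb D}\big(\lambda(j)+\upsilon\nabla d(\lambda(j))\big),\qquad\lambda(0)\in\mathbb D.\tag{3}$$

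For (3), $x(t)$ denotes the linear interpolation of the points $x(\lambda(j))$. In both cases, define

$$\mathrm{Len}=\int_0^\infty\|\dot x(t)\|\,dt,\qquad R=\sqrt{2\big(f_{opt}-d(\lambda(0))\big)/\mu_f}.$$

The dual value is nondecreasing along (2) and (3), and $(\mu_f/2)\|x(\lambda)-x^*\|^2\le f_{opt}-d(\lambda)$ on $\mathbb D$. Hence $\|x(t)-x^*\|\le R$ for all $t$. If $\lambda(0)=0$, then $x(0)$ minimizes $f$, so

$$\|x(0)-x^*\|\le R\le\sqrt\kappa\,\|x(0)-x^*\|.$$

The problem is to find how large $\mathrm{Len}/R$ can be.

## Main results:

We first give upper and lower bounds for (1), and then obtain the exact order when only equalities are present.

### COPs with equality and inequality constraints:

Write $H_S$ for the submatrix of $H$ with rows in $S$. Call $S$ *admissible* if it contains all equality rows. Let $\Sigma$ be the set of nonzero singular values of all $H_S$ with $S$ admissible.

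**Theorem 1:** Suppose that Assumption 1 holds and that $\Sigma$ is covered by $\nu$ intervals of the form $[a,\rho a]$, where $\rho\ge1$. Then every trajectory of (2) or (3) satisfies

$$\mathrm{Len}\le CR\sqrt{\nu\big(1+m_2+\ln(\kappa\rho)\big)}.\tag{4}$$

*Proof:* See Appendix A. ■

The distances between the intervals do not enter (4), and neither does $h$. To state some consequences, let

$$\chi(H)=\|H\|\big/\min\{\sigma_{\min}(H_I):H_I\text{ has full row rank}\}.$$

**Corollary 1:** Under Assumption 1, every trajectory of (2) or (3) satisfies

$$\mathrm{Len}\le CR\Big((m+\ln\kappa)\sum_{k=1}^r\binom mk\Big)^{1/2}\le CR\,2^{m/2}\sqrt{m+\ln\kappa}\tag{5}$$

$$\mathrm{Len}\le CR\sqrt{1+m_2+\ln(\kappa\chi(H))}\tag{6}$$

$$\mathrm{Len}\le CR\sqrt{m\big(m+\ln(\kappa\chi(WH))\big)}\tag{7}$$

where $W$ is any positive diagonal matrix.

*Proof:* See Appendix B. ■

The factor multiplying $R$ in (5) is independent of $H$, $h$, $\upsilon$, and $\lambda(0)$, apart from the size and rank of $H$. Estimate (6) shows that the conditioning of $H$ costs at most the square root of a logarithm. Estimate (7) is unaffected by the gains assigned to individual constraints. Counting scales in this way is in the spirit of the analysis of the central path in [10].

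The exponential growth in (5) cannot be avoided.

**Theorem 2:** Let $k\ge1$ and $B\ge2$ be integers, and let $0<\vartheta\le1$. There is a strictly feasible system of $m=4Bk+4$ inequalities in $n=4k+3$ variables with the following property. For $f(x)=\|x\|^2/2$, $\upsilon=\vartheta/\|H\|^2$, and $\lambda(0)=0$, the trajectory of (2) satisfies

$$\mathrm{Len}\ge\tfrac18B^{k/2}\,\|x(0)-x^*\|>0.\tag{8}$$

With $m$ additional variables, $H$ can also be chosen to have full row rank.

*Proof:* See Appendix C. ■

Taking $B=3$ gives a ratio of at least $c\,3^{m/24}$. Thus full row rank is not needed for a uniform bound, and it does not prevent exponential length. The construction combines a zigzag related to those in [7] with a recursive lifting, as in [11]. Its coefficients are powers of a large parameter, as in the central path examples of [12].

Let $\Gamma(m,n)$ be the supremum of $\mathrm{Len}/\|x(0)-x^*\|$ for (2) with $f(x)=\|x\|^2/2$ and $\lambda(0)=0$. The supremum is over all allowed $\upsilon$ and all feasible systems of $m$ constraints in $\mathbb R^n$ with $x^*\ne0$.

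**Corollary 2:** For $m\ge12$, $n\ge7$, and $\bar r=\min\{m,n\}$,

$$\tfrac18\,(2m/\bar r)^{c\bar r}\le\Gamma(m,n)\le(2m/\bar r)^{C\bar r}.$$

*Proof:* See Appendix B. ■

### COPs with equality constraints:

When $m_2=0$, system (2) becomes $\dot\lambda=\upsilon\nabla d(\lambda)$, and Theorem 1 is sharp in the rank and the condition number simultaneously.

**Theorem 3:** Suppose that Assumption 1 holds and $m_2=0$. Then every trajectory of (2) or (3) satisfies

$$\mathrm{Len}\le CR\sqrt{r\ln(2\kappa)}.$$

Conversely, for every integer $r\ge1$ and every $\kappa\ge1$, there is such a problem in $\mathbb R^{2r}$ for which the trajectory of (2) from $\lambda(0)=0$ has $\mathrm{Len}\ge cR\sqrt{r\ln(2\kappa)}>0$.

*Proof:* See Appendix D. ■

For $f(x)=\|x\|^2/2$, the primal trajectory is a gradient flow of $\|A_1x-b_1\|^2$, and we recover the order $\sqrt r$ known from [6]. Theorem 3 also applies to the fixed-time system of [13] and [3, Corollary 2], since that system traverses the same curve at a different speed.

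## Illustrative examples:

First, consider distributed minimization of $\sum_{i=1}^Nf_i(x^i)$ over a connected undirected network with Laplacian $\mathcal L$. Each $f_i$ is $\mu_f$-strongly convex and $l_f$-smooth, and consensus is imposed by $H=\sqrt{\mathcal L}\otimes I$. This matrix has at most $N-1$ distinct nonzero singular values. Hence $\mathrm{Len}\le CR\sqrt{N\ln(2\kappa)}$ for all edge weights and all local dimensions. On the unweighted line graph, $\Sigma\subset[2/N,2]$, so $\mathrm{Len}\le CR\sqrt{\ln(2\kappa N)}$.

Second, let $H$ be a totally unimodular matrix whose rows are multiplied by arbitrary positive gains, as in capacitated network flow. The inverse of a nonsingular submatrix of a totally unimodular matrix has entries $0,\pm1$. Thus $\chi(WH)\le r\sqrt{mn}$ when $W$ removes the gains. By (7), $\mathrm{Len}\le CR\sqrt{m(m+\ln(\kappa n))}$, so exponential length does not occur.

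Third, the mechanism of Theorem 2 is visible in three variables $(g^+,g^-,z)$. For $B\ge2$ and large $\tau$, impose

$$g^+\le i+1+\tau^{-4i-4}z,\qquad g^-\le i+\tau^{-4i-2}z,\qquad i=0,\dots,B.$$

At $z=\tau,\tau^3,\dots,\tau^{4B-1}$, the largest feasible values of $g^+$ and $g^-$ differ alternately by about $1$ and about $0$. A weakly weighted constraint $z\le0$ drags the state through all these levels. Steps 2 and 3 of Appendix C apply with $N=2B$ and give $\mathrm{Len}/R\ge\sqrt B/8$. Therefore, unlike for steepest descent curves [4], no bound in terms of the primal dimension alone exists, even in $\mathbb R^3$.

## Conclusions:

For smooth strongly convex costs and feasible linear constraints, the ratio $\mathrm{Len}/R$ of (2) and (3) is bounded by a function of $m$ and $\kappa$. For (2), the worst case has order $\sqrt{r\ln(2\kappa)}$ with equalities. With inequalities and fixed $\kappa$, it is exponential in $m$. We have not determined the base of this exponential, which lies between $3^{1/24}$ and $\sqrt2$.

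## Appendix A:

*Proof of Theorem 1:* Replace $(x,\lambda,H,h)$ by

$$\big(\sqrt{\mu_f}\,x,\ \lambda/\sqrt\upsilon,\ \sqrt{\upsilon/\mu_f}\,H,\ \sqrt\upsilon\,h\big).$$

This preserves $\mathrm{Len}/R$, $\kappa$, $\nu$, and $\rho$. We may therefore take $\mu_f=\upsilon=1$, $l_f=\kappa$, and $l_d\le1$. The conjugate $f^*$ is $1/\kappa$-strongly convex and $d(\lambda)=-f^*(-H^T\lambda)-h^T\lambda$, so $\|H\|^2\le\kappa l_d\le\kappa$.

Let $\Delta x$ be the change of $x(\lambda)$ caused by a change $\Delta\lambda$. Strong monotonicity of $\nabla f$ and cocoercivity of $\nabla f$ and $-\nabla d$ give

$$-\Delta\lambda^TH\Delta x\ge\max\big\{\|\Delta x\|^2,\ \|H^T\Delta\lambda\|^2/\kappa,\ \|H\Delta x\|^2\big\}.\tag{9}$$

For $\lambda\in\mathbb D$, put $u=\lambda+\nabla d(\lambda)$ and $v=\mathcal P_{\mathbb D}(u)-\lambda$. Let $S$ consist of the equality rows and the inequality rows with $u_i>0$. Then

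$$v_S=H_Sx(\lambda)-h_S,\qquad v_{S^c}=-\lambda_{S^c}.$$

The projection inequality and $l_d\le1$ give

$$\nabla d(\lambda)^Tv\ge\|v\|^2,\qquad d(\lambda+v)-d(\lambda)\ge\|v\|^2/2.\tag{10}$$

**Step 1: Reduce to a scalar function.** We construct a nonincreasing, locally Lipschitz function $q\ge0$ such that, with $w=\sqrt{-\dot q}$,

$$q(0)\le R^2,\qquad\int_0^\infty q\,dt\le R^2\tag{11}$$

and, for almost every $t$,

$$\|\dot x\|\le w,\qquad\big|q-\|v_S\|^2\big|\le2w^2,\qquad\|H_S^Tv_S\|\le3\sqrt\kappa\,w.\tag{12}$$

Here $v$ and $S$ are evaluated at time $t$ for (2), and at time $\lfloor t\rfloor$ for (3).

For (2), take $q=\|v\|^2$. Since $\dot\lambda=v$, (10) and weak duality give (11). Put $p=-v^TH\dot x$. By (9), $p$ is at least each of $\|\dot x\|^2$, $\|H^Tv\|^2/\kappa$, and $\|H\dot x\|^2$. Almost everywhere, $\dot v_S=H_S\dot x$ and $\dot v_{S^c}=-v_{S^c}$. Hence

$$-\dot q=2\|v_{S^c}\|^2+2p+2v_{S^c}^TH_{S^c}\dot x\ge\|v_{S^c}\|^2+p.\tag{13}$$

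This proves the first two estimates in (12). The third follows from

$$\|H_S^Tv_S\|\le\|H^Tv\|+\sqrt\kappa\,\|v_{S^c}\|.\tag{14}$$

For (3), let $q$ interpolate the values $\|v(j)\|^2$ linearly. By (10), $\sum_j\|v(j)\|^2\le R^2$, which gives (11). On $(j,j+1)$, write $v=v(j)$, $v'=v(j+1)$, and $p=-v^TH\dot x$. The same three lower bounds on $p$ hold.

The increment of $u$ is $v+H\dot x$, and that of $\mathcal P_{\mathbb D}(u)$ is $v'$. With $e=v+H\dot x-v'$, firm nonexpansiveness of the projection gives

$$\|v'\|^2+\|e\|^2\le\|v+H\dot x\|^2\le\|v\|^2-p.$$

Thus $w^2\ge p+\|e\|^2$. Since $\lambda_{S^c}(j+1)=0$, we have $v_{S^c}\le0\le v'_{S^c}$. Therefore

$$\|v_{S^c}\|\le\|v-v'\|\le\|e\|+\sqrt p\le\sqrt2\,w.$$

Together with $0\le\|v\|^2-q(t)\le w^2$ and (14), this proves (12).

**Step 2: Partition the time axis.** Let $M=2^{m_2}$ be the number of admissible sets, and put $\Omega=\kappa(2M)^4$. Call a block $[2^j,2^{j+1}]$, $j\ge0$, *resonant* if it meets $[\theta/\Omega,\Omega\theta]$ for some

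$$\theta\in\{1\}\cup\{\sigma^{-2}:\sigma\in\Sigma\}.$$

The block $[1,2]$ is resonant. The number $Q$ of resonant blocks satisfies

$$Q\le(\nu+1)\big(2+2\log_2(\rho\Omega)\big).\tag{15}$$

Call a maximal union of consecutive nonresonant blocks a *gap*. The resonant blocks and the gaps divide $[1,\infty)$ into at most $2Q$ pieces. For a piece $J$ with endpoints $t_1<t_2$, set

$$\ell=\int_Jw\,dt,\qquad E=\int_{t_1/2}^{t_2}q\,dt.$$

Monotonicity gives $t_1q(t_1)\le2E$. We claim that

$$\ell\le10\sqrt E.\tag{16}$$

For a resonant block, Cauchy–Schwarz gives $\ell^2\le t_1q(t_1)\le2E$, as required.

**Step 3: Prove (16) on a gap.** We may assume $t_2<\infty$, by truncating the last gap at a power of two and passing to the limit. By the definition of a gap, $t_1\ge\Omega$. Moreover, each $\sigma\in\Sigma$ is either *large*, with $\sigma^2\ge\Omega/t_1$, or *small*, with $\sigma^2\le1/(\Omega t_2)$.

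Fix an admissible $S$, and let $J_S$ be the set of times in $J$ at which it occurs in (12). Let $\Pi$ be the orthogonal projector onto the span of the left singular vectors of $H_S$ with large singular values. Almost everywhere on $J_S$,

$$\|\Pi v_S\|^2\le\frac{t_1}{\Omega}\|H_S^Tv_S\|^2\le\frac{9\kappa t_1}{\Omega}w^2.$$

Also, $\|(I-\Pi)H_S\|\le(\Omega t_2)^{-1/2}$, and $x(J)$ has diameter at most $\ell$. Hence the numbers $\|(I-\Pi)(H_Sx-h_S)\|$, $x\in x(J)$, lie in an interval $[a,b]\subset[0,\infty)$ with

$$b-a\le\ell\,(\Omega t_2)^{-1/2}.$$

In particular, $\|(I-\Pi)v_S\|\in[a,b]$ on $J_S$. For (3), this uses the fact that $J$ has integer endpoints.

Let $\delta(s)=\operatorname{dist}(s,[a^2,b^2])$. By (12) and $t_1\ge\Omega$, almost everywhere on $J_S$,

$$\delta(q)\le2w^2+\|\Pi v_S\|^2\le\frac{11\,t_1}{(2M)^4}\,w^2.\tag{17}$$

On the part of $J_S$ where $\delta(q)>0$, we use the classical Łojasiewicz length argument (see [14]). There $w=-\dot q/w$, so (17) and the substitution $s=q(t)$ give

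$$\int_{J_S\cap\{\delta(q)>0\}}w\,dt\le\frac{\sqrt{11t_1}}{4M^2}\int_{[0,q(t_1)]\setminus[a^2,b^2]}\frac{ds}{\sqrt{\delta(s)}}\le\frac{\sqrt{22E}}{M^2}.$$

The last step holds because each side of $[a^2,b^2]$ contributes at most $2\sqrt{q(t_1)}$ to the integral.

On the remaining part, $\sqrt q\in[a,b]$. Times with $q=0$ can be ignored, since $w=0$ almost everywhere on that set. Cauchy–Schwarz, applied to $w=(wq^{-1/4})q^{1/4}$, gives

$$\int_{J_S\cap\{\delta(q)=0\}}w\,dt\le\Big(\int_{a^2}^{b^2}\frac{ds}{\sqrt s}\Big)^{1/2}\Big(\int_J\sqrt q\,dt\Big)^{1/2}\le\sqrt{2(b-a)}\,(t_2E)^{1/4}\le\frac{\sqrt{2\ell}\,E^{1/4}}{2M}.$$

Summing both estimates over the $M$ admissible sets yields

$$\ell\le\sqrt{22E}+\big(\ell\sqrt E/2\big)^{1/2}\le\sqrt{22E}+\ell/2+\sqrt E/4.$$

Since $\ell$ is finite, (16) follows.

**Step 4: Sum over the pieces.** The intervals $[t_1/2,t_1]$ of different pieces have disjoint interiors. By (11), the numbers $E$ therefore sum to at most $2R^2$. Also, $\int_0^1w\,dt\le\sqrt{q(0)}\le R$. From (12), (16), and Cauchy–Schwarz,

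$$\mathrm{Len}\le R+10\sqrt{2Q\cdot2R^2}=(1+20\sqrt Q)R.$$

Now (15) gives (4). ■

## Appendix B:

*Proof of Corollary 1:* We use a standard row selection argument (cf. [15]). Let $\sigma>0$ be the $k$th largest singular value of $H_S$. Write $H_SV=UD$, where $U$ and $V$ hold the first $k$ left and right singular vectors and $D$ is diagonal.

By the Cauchy–Binet formula, the squared $k\times k$ minors of $U$ sum to one. Thus $|\det U_I|\ge2^{-m/2}$ for some $I\subset S$ with $|I|=k$. All singular values of $U_I$ are at most one, so $\sigma_{\min}(U_I)\ge2^{-m/2}$. Since $H_IV=U_ID$, and since deleting rows does not increase singular values,

$$\sigma_{\min}(H_I)\le\sigma\le2^{m/2}\sigma_{\min}(H_I).\tag{18}$$

Theorem 1 with $\rho=2^{m/2}$ and $\nu=\sum_{k=1}^r\binom mk$ gives (5). By (18), $\Sigma\subset[\|H\|/\chi(H),\|H\|]$, which gives (6).

For (7), let $W_{ii}$ be the largest diagonal entry of $W$ indexed by $I$. Then

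$$\frac{\|WH\|}{\chi(WH)\,W_{ii}}\le\sigma_{\min}(H_I)\le\|H_{\{i\}}\|\le\frac{\|WH\|}{W_{ii}}.$$

Hence Theorem 1 applies with $\nu=m$ and $\rho=2^{m/2}\chi(WH)$. ■

*Proof of Corollary 2:* Here $\kappa=1$ and $R=\|x(0)-x^*\|$. The upper bound follows from (5), since $\sum_{k\le\bar r}\binom mk\le(em/\bar r)^{\bar r}$ and $m\le(2m/\bar r)^{\bar r}$.

For the lower bound, apply Theorem 2 with

$$k=\min\{\lfloor(n-3)/4\rfloor,\lfloor(m-4)/8\rfloor\},\qquad B=\lfloor(m-4)/(4k)\rfloor.$$

Pad the problem with unused variables and constraints $0\le1$, which leaves the trajectory unchanged. We have $\bar r/19\le k\le\bar r/4$ and $B\ge\max\{2,m/(3\bar r)\}$. Thus $B^4\ge2m/\bar r$, and (8) gives the claim. ■

## Appendix C:

*Proof of Theorem 2:* Put $N=2B^k\ge4$. We first build a polyhedron $K$, whose variables include $g^+$, $g^-$, and $z$, with the following properties.

(a) The slice of $K$ at each level $z$ projects onto a quadrant $\{g^+\le G^+(z),\ g^-\le G^-(z)\}$, and $G^\pm(z)\to\infty$ as $z\to\infty$.

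(b) The origin lies in $K$. The inequalities of $K$ together with $z\le0$ are strictly feasible.

(c) There are $N$ positive *test levels* at which $G^\pm<5N/4$. Along these levels, in increasing order, $G^+-G^-$ lies alternately in $(3/4,5/4)$ and $(-1/4,1/4)$.

**Step 1: Construct $K$.** Let $\tau>1$, $N_j=2B^j$, $L_j=4(2B)^j$, and $\omega_j=\tau^{L_{j-1}}$. The $4k+3$ variables are $\alpha_j$ for $0\le j<k$, and $s_j,g_j^+,g_j^-$ for $0\le j\le k$. Set $\alpha_k=1$, $z=s_k$, and $g^\pm=g_k^\pm$. For $1\le j\le k$ and $0\le i<B$, impose

$$\begin{aligned}\alpha_{j-1}&\le\omega_j^{i}\alpha_j+\omega_j^{-i-1}s_j\\ s_{j-1}&\le\omega_j^{i}\alpha_j+\omega_j^{-i}s_j\\ g_j^\pm&\le iN_{j-1}\alpha_j+\omega_j^{-i}g_{j-1}^\pm.\end{aligned}\tag{19}$$

Also impose $g_0^\pm\le2\alpha_0$ and $g_0^-\le\alpha_0+\tau^{-2}s_0$. This makes $4Bk+3$ inequalities.

Fix $z$ and order the other variables as

$$(\alpha_{k-1},s_{k-1}),\dots,(\alpha_0,s_0),\ g_0^\pm,\dots,g_k^\pm.$$

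Each is bounded above by nonnegative combinations of $1$, $z$, and earlier variables. The slice therefore has a componentwise greatest point, obtained by setting each variable in turn to its smallest upper bound. Let $G^\pm(z)$ be the values of $g_k^\pm$ at this point.

The variables $g_k^\pm$ occur on no right-hand side, and all coordinates of the greatest point tend to infinity with $z$. This proves (a). The origin satisfies all the inequalities. Taking $z<0$ and each later variable strictly below its bounds completes the proof of (b).

To prove (c), choose digits $\beta_0\in\{0,1\}$ and $\beta_1,\dots,\beta_k\in\{0,\dots,B-1\}$. Define

$$\xi_0=1+2\beta_0,\qquad\xi_j=2\beta_jL_{j-1}+\xi_{j-1}.$$

Then $0<\xi_j<L_j$. The test levels are $z=\tau^{\xi_k}$. They are ordered lexicographically by $(\beta_k,\dots,\beta_0)$, so $\beta_0$ alternates along them. We evaluate the greatest point at such a level as $\tau\to\infty$.

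Suppose that $s_j/\alpha_j\sim\tau^{\xi_j}$, which holds for $j=k$. Write $\omega=\omega_j$, $\beta=\beta_j$, and $\varrho=\tau^{\xi_{j-1}}$. Then $s_j/\alpha_j\sim\omega^{2\beta}\varrho$, while $\varrho\to\infty$ and $\varrho/\omega\to0$. Divide the first two right-hand sides of (19) by $\omega^\beta\alpha_j$ and $\omega^\beta\varrho\,\alpha_j$, respectively. The results are

$$\omega^{i-\beta}+(1+o(1))\,\omega^{\beta-i-1}\varrho\qquad\text{and}\qquad\omega^{i-\beta}/\varrho+(1+o(1))\,\omega^{\beta-i}.$$

Both tend to $1$ if $i=\beta$, and to infinity otherwise. By downward induction,

$$\alpha_{j-1}\sim\omega_j^{\beta_j}\alpha_j,\qquad s_{j-1}/\alpha_{j-1}\sim\tau^{\xi_{j-1}},\qquad1\le j\le k.\tag{20}$$

In particular, $g_0^+/\alpha_0=2$ and $g_0^-/\alpha_0\to1+\beta_0$.

Now fix a sign and suppose that $g_{j-1}^\pm/\alpha_{j-1}\to\gamma\in[1,N_{j-1}]$. By (20), the third right-hand side of (19), divided by $\alpha_j$, is

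$$iN_{j-1}+(1+o(1))\,\omega_j^{\beta_j-i}\gamma.$$

For $i<\beta_j$, this tends to infinity. For $i=\beta_j$, it tends to $\beta_jN_{j-1}+\gamma$. For $i>\beta_j$, it tends to $iN_{j-1}$, which is no smaller. Hence

$$g_j^\pm/\alpha_j\to\beta_jN_{j-1}+\gamma\in[1,N_j].$$

By upward induction, $G^\pm$ have limits in $[1,N]$, and $G^+-G^-\to1-\beta_0$. Thus (c) holds for a sufficiently large $\tau$, which we now fix.

**Step 2: Choose the Euclidean coordinates.** Let $y$ collect all variables other than $g^\pm$. By (a), $K$ contains a point $(g^+,g^-,y)=(2N,2N,y^0)$ whose level $z^0$ exceeds every test level. For $\varepsilon>0$, introduce the affine coordinates

$$x=\Big(g^+-g^-,\ \frac{g^++g^--4N}{\sqrt N},\ \sqrt\varepsilon\,(y-y^0)\Big).$$

The point $x=0$ lies in $K$, and

$$\frac{\|x\|^2}2=\psi(g^+,g^-)+\frac\varepsilon2\|y-y^0\|^2,\qquad\psi=\frac{(g^+-g^-)^2}2+\frac{(g^++g^--4N)^2}{2N}.$$

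At a test level $\zeta$, both partial derivatives of $\psi$ at $(G^+(\zeta),G^-(\zeta))$ are less than $5/4-3/2<0$. This corner is therefore the unique minimizer of the strongly convex function $\psi$ on the quadrant in (a).

Let $x^\zeta$ minimize $\|x\|$ on $K\cap\{z=\zeta\}$. Comparison with a fixed point of the slice lying over the corner shows that $\psi$ at $x^\zeta$ exceeds its corner value by $O(\varepsilon)$. Hence $x_1^\zeta\to G^+(\zeta)-G^-(\zeta)$ as $\varepsilon\to0$. At the origin of the old coordinates, $\|x\|^2=16N+O(\varepsilon)$.

Fix $\varepsilon$ so small that this last value is at most $18N$, and that the numbers $x_1^\zeta$ lie alternately in the two open intervals of (c).

**Step 3: Show that the trajectory passes near every $x^\zeta$.** Add the constraint $\eta z\le0$, with $\eta>0$, as row $m$. The solution $x^*$ does not depend on $\eta$. Since $z^0>0$, it is nonzero, and (b) gives

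$$0<R=\|x(0)-x^*\|\le\sqrt{18N}.$$

As $\eta\to0$, the step $\upsilon=\vartheta/\|H\|^2$ has a positive limit. Only row $m$ is violated at $x(0)=0$. By (13), $\|\dot\lambda\|$ is nonincreasing, so $\|\dot\lambda(t)\|\le\upsilon\eta z^0$. For every row $H_ix\le h_i$ of $K$, this means

$$\big|\max\{-\lambda_i(t),\ \upsilon(H_ix(t)-h_i)\}\big|\le\upsilon\eta z^0,\qquad t\ge0.\tag{21}$$

For strictly feasible inequalities, $x(t)\to x^*$ by [3, Theorem 1]. Thus $z$ moves continuously from $z^0$ to a nonpositive limit. It reaches each test level $\zeta$ at a first time $t_\zeta$, and it reaches the higher levels first.

The points $x(t_\zeta)$ lie within distance $R$ of $x^*$. Let $\bar x$ be a limit of them along a sequence $\eta\to0$. By (21), $\bar x\in K\cap\{z=\zeta\}$, and $\lambda_i(t_\zeta)\to0$ for each row of $K$ that is slack at $\bar x$. Moreover,

$$-x(t_\zeta)=\sum_{i<m}\lambda_i(t_\zeta)H_i^T+\eta\lambda_m(t_\zeta)\nabla z.$$

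Finitely generated cones are closed. Hence $-\bar x$ lies in the cone generated by $\nabla z$ and the normals of the rows tight at $\bar x$. These are sufficient optimality conditions on the slice, so $\bar x=x^\zeta$.

For small $\eta$, the values $x_1(t_\zeta)$ therefore alternate between the two intervals of (c). Consequently,

$$\mathrm{Len}\ge\frac{N-1}2\ge\frac{3N}8,\qquad\frac{\mathrm{Len}}R\ge\frac18\sqrt{\frac N2}.$$

This is (8).

**Step 4: Obtain full row rank.** Replace $H$ by $[H,\ \delta I_m]$, and use the cost $\|\cdot\|^2/2$ on $\mathbb R^{n+m}$. The optimal value does not increase. As $\delta\to0$, the solutions of (2) converge uniformly on bounded time intervals. The alternation at the finitely many times $t_\zeta$ thus persists for small $\delta>0$, and so does (8). ■

## Appendix D:

*Proof of Theorem 3:* When $m_2=0$, the set $\Sigma$ has at most $r$ elements. The upper bound is Theorem 1 with $\nu=r$ and $\rho=1$. It remains to prove the lower bound.

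**Step 1: Treat $r=1$.** If $\kappa<864$, take $f(x)=\|x\|^2/2$ on $\mathbb R^2$, with $\mu_f=1$, $l_f=\kappa$, and the constraint $x_1=1$. Then $\mathrm{Len}=R=1$, which suffices.

Otherwise, put $T=\sqrt{\kappa/6}\ge12$ and $\theta(s)=\operatorname{arsinh}s$. Note that $|\theta''|\le(\theta')^2=1/(1+s^2)$. Choose $\phi$ with $\phi''=(\theta')^2+T^{-2}$, and set

$$\Phi(s,y)=4\phi(s)+2y^2+\sin\big(y+\theta(s)\big).$$

In a direction $(a,b)$, the second derivative of the sine term has absolute value at most $3(\theta')^2a^2+2b^2$. Hence $2T^{-2}I\preceq\nabla^2\Phi\preceq11I$. The conjugate $f=\Phi^*$ is therefore $\mu_f$-strongly convex and $l_f$-smooth with $\mu_f=1/11$ and $l_f=\kappa/11$.

Impose the constraint $x_1=\partial_s\Phi(T,0)$, and write $s=-\lambda$. System (2) becomes

$$x=\nabla\Phi(s,0),\qquad\dot s=\upsilon\big(\partial_s\Phi(T,0)-\partial_s\Phi(s,0)\big).$$

Thus $s$ increases from $0$ to $T$, and $x_2=\cos\theta(s)$. Since $\theta(T)>\pi$,

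$$\mathrm{Len}\ge2\lfloor\theta(T)/\pi\rfloor\ge c\ln\kappa.$$

On the other hand,

$$f_{opt}-d(0)=\int_0^Ts\,\partial_s^2\Phi(s,0)\,ds\le\tfrac72\ln(1+T^2)+2.$$

So $R\le C\sqrt{\ln\kappa}$, which proves the case $r=1$.

**Step 2: Combine $r$ copies.** As in the quadratic example of [6], we separate the time scales. Let $\ell_1$ and $R_1$ be the length and radius in Step 1. Choose $0<a<b<\infty$ such that the time interval $[a,b]$ carries length at least $\ell_1/2$.

Take $r$ independent copies of the problem, and multiply the $i$th constraint by $\eta^{i-1}$, where $0<\eta^2<a/b$. The constants $\mu_f$, $l_f$, and $l_d$ remain valid. The $i$th copy travels at least $\ell_1/2$ during $\eta^{-2(i-1)}[a,b]$, and these intervals are disjoint. Hence $\mathrm{Len}\ge r\ell_1/2$, whereas $R=\sqrt r\,R_1$. ■

## References

[1] G. Qu and N. Li, "On the exponential stability of primal-dual gradient dynamics," *IEEE Control Syst. Lett.*, vol. 3, no. 1, pp. 43–48, 2019.

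[2] Y. Tang, G. Qu, and N. Li, "Semi-global exponential stability of augmented primal-dual gradient dynamics for constrained convex optimization," *Syst. Control Lett.*, vol. 144, Article No. 104754, 2020.

[3] L. Guo, X. Shi, and J. Cao, "Exponential convergence of primal-dual dynamical system for linear constrained optimization," *IEEE/CAA J. Autom. Sinica*, vol. 9, no. 4, pp. 745–748, 2022.

[4] P. Manselli and C. Pucci, "Maximum length of steepest descent curves for quasi-convex functions," *Geom. Dedicata*, vol. 38, pp. 211–227, 1991.

[5] A. Daniilidis, G. David, E. Durand-Cartagena, and A. Lemenant, "Rectifiability of self-contracted curves in the Euclidean space and applications," *J. Geom. Anal.*, vol. 25, pp. 1211–1239, 2015.

[6] C. Gupta, S. Balakrishnan, and A. Ramdas, "Path length bounds for gradient descent and flow," *J. Mach. Learn. Res.*, vol. 22, 2021, arXiv:1908.01089.

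[7] J. Bolte and E. Pauwels, "Curiosities and counterexamples in smooth convex optimization," *Math. Program.*, vol. 195, pp. 553–603, 2022.

[8] B. Gärtner, M. Jaggi, and C. Maria, "An exponential lower bound on the complexity of regularization paths," *J. Comput. Geom.*, vol. 3, no. 1, pp. 168–195, 2012.

[9] J. Mairal and B. Yu, "Complexity analysis of the Lasso regularization path," in *Proc. Int. Conf. Machine Learning*, 2012, arXiv:1205.0079.

[10] S. A. Vavasis and Y. Ye, "A primal-dual interior point method whose running time depends only on the constraint matrix," *Math. Program.*, vol. 74, pp. 79–120, 1996.

[11] A. Ben-Tal and A. Nemirovski, "On polyhedral approximations of the second-order cone," *Math. Oper. Res.*, vol. 26, no. 2, pp. 193–205, 2001.

[12] X. Allamigeon, P. Benchimol, S. Gaubert, and M. Joswig, "Log-barrier interior point methods are not strongly polynomial," *SIAM J. Appl. Algebra Geom.*, vol. 2, no. 1, pp. 140–178, 2018.

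[13] K. Garg and D. Panagou, "Fixed-time stable gradient flows: Applications to continuous-time optimization," *IEEE Trans. Autom. Control*, vol. 66, no. 5, pp. 2002–2015, 2021.

[14] J. Bolte, A. Daniilidis, O. Ley, and L. Mazet, "Characterizations of Łojasiewicz inequalities: Subgradient flows, talweg, convexity," *Trans. Amer. Math. Soc.*, vol. 362, no. 6, pp. 3319–3363, 2010.

[15] Y. P. Hong and C.-T. Pan, "Rank-revealing QR factorizations and the singular value decomposition," *Math. Comp.*, vol. 58, pp. 213–232, 1992.
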